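# Newton Hard Thresholding with a Singular Hessian: Minimax $\ell_q$ Exponents for Sparse Regression with Unknown Gaussian Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much statistical accuracy a Newton step can add to hard thresholding when the Hessian is singular. The model is $s$-sparse linear regression with $N$ samples in dimension $d$, Gaussian noise of known level $\sigma$, and a Gaussian design whose unknown covariance has eigenvalues in a known interval $[\mu,1]$. We assume $d/N\to\phi>1$ and $N^{c}\le s\le N^{1-c}$. For every $q\in[2,\infty]$, we prove that the minimax $\ell_q$ error equals

$$\frac{\sigma}{\sqrt N}\max\Big\{s^{1/q},\ \min\big(s/\sqrt N,\ s^{1/q_*}\big)\Big\}$$

up to a factor $N^{o(1)}$, where $q_*\in(2,\infty)$ is an explicit function of $\phi$ and $\mu$. A Newton hard thresholding algorithm with complex damping runs in nearly linear time. It attains this rate, up to an arbitrarily small power of $N$, whenever $q\le q_*$ or $s^{1-1/q_*}\ge\sqrt N$.

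**KEYWORDS:** Sparse Learning; Newton's Method; Hard Thresholding; Minimax Rates

## 1 INTRODUCTION

High-dimensional sparse regression is often posed as the constrained problem

$$\min_\beta F(\beta)=\frac1{2N}\|X\beta-y\|_2^2\quad\text{subject to}\quad\|\beta\|_0\le s. \tag{1.1}$$

Chen and Gu [7] proposed to solve it by estimating the inverse Hessian with a von Neumann series and hard thresholding the Newton step. Their goal was a second-order method with cost linear in $d$ and minimax optimal statistical precision.

This goal raises a basic question. When $d>N$, the Hessian $X^\top X/N$ has no inverse. The population Hessian $\Sigma$ has one, but $\Sigma$ is unknown. How much of the benefit of an exact Newton step can be recovered from the data?

The $\ell_2$ error cannot answer this, because gradient hard thresholding is already minimax optimal in that norm [10, 20]. Second-order information matters in stronger norms. Up to logarithms, one Newton step with $\Sigma^{-1}$ makes every coordinate accurate to $\sigma/\sqrt N$, and thresholding then gives $\ell_q$ error $\sigma s^{1/q}/\sqrt N$. Without knowledge of $\Sigma$ or sparsity of $\Sigma^{-1}$, the standard guarantee for a coordinate is the debiased Lasso rate $\sigma(N^{-1/2}+s\log d/N)$ [5, 11]. The matching lower bound in [5] requires $s\ll\sqrt d$. When $d\asymp N$, it therefore applies only where the second term is negligible.

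In this paper we answer the question for Gaussian designs with bounded condition number, in the regime $d/N\to\phi>1$ and $N^c\le s\le N^{1-c}$. The answer depends on one harmonic measure $\omega\in(0,1)$, through $q_*=2/(1-\omega)$. Ignoring arbitrarily small powers of $N$, we show the following.

1. For $q\le q_*$, the unknown covariance costs nothing, and the known-covariance rate is attained in nearly linear time.
2. For $s\gg\sqrt N$, no estimator attains the rate $N^{-1/2}$, even for a single coordinate.
3. The term $s/N$ is the true entrywise rate for $\sqrt N\le s\le N^{1/(1+\omega)}$. Beyond this range it is polynomially suboptimal, and our Newton method is optimal.

The lower bound rests on a device that may be useful elsewhere. A prior on the parameters cannot depend on the random design. We show that a prior on the unknown covariance can nevertheless imitate one that applies an approximate inverse of the *empirical* Hessian to a sparse vector.

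Section 2 reviews related work and Section 3 describes the model. Section 4 presents the algorithm, Section 5 the main theory, and Section 6 its implications. Section 7 contains the proofs and Section 8 concludes.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $A-z$ for $A-zI$. The operator $\mathrm{HT}(v,s)$ keeps the $s$ entries of $v$ of largest magnitude, and $\mathcal T(v,\lambda)$ keeps the entries of magnitude above $\lambda$. The open upper half-plane is $\mathbb C^+$, and TV is total variation distance.

## 2 RELATED WORK

**Hard Thresholding and Newton Methods:** Jain, Tewari and Kar [10] analyze gradient hard thresholding at arbitrary restricted condition numbers. Second-order variants include [7, 24, 26], and the series used in [7] comes from [1]. These works concern convergence speed and $\ell_2$ error. We use the series as a linear solver, but we do not use the convergence theorem of [7].

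**Entrywise Estimation:** The $\ell_q$ bounds for the Lasso in [16, 23] need coherence or cone invertibility conditions, which for $q>2$ do not follow from eigenvalue bounds. Debiasing [11, 21, 25] reaches the parametric rate beyond $s\approx\sqrt N$ when $\Sigma$ is known or $\Sigma^{-1}$ is sufficiently sparse [3, 12]. Cai and Guo [5] prove that $N^{-1/2}+s\log d/N$ is optimal for unknown $\Sigma$ when $s\le d^\gamma$ with $\gamma<1/2$. General linear functionals are treated in [22]. The lower bound in [9] concerns a model in which the instance may depend on the design, while ours does not allow this.

**Proportional Dimension:** Chen, Liu and Mukherjee [8] obtain root-$N$ estimators when $\Sigma$ is known or the sample covariance is invertible. Kong and Valiant [14] estimate explained variance from $N<d$ samples by polynomial approximation of $\Sigma^{-1}$. Closest to our setting, Lu [18] studies the minimax rate for one linear functional when $d/N\to\phi>1$, $\Sigma$ is unknown and nothing is sparse. We make no claim about that dense problem.

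**Techniques:** The equivalence between empirical and population damping in Lemma 7.1 is classical in random matrix theory [2, 13], and we include a short proof. Combining duality with complex analysis follows [19]. Our thresholding schedule is a coordinatewise form of Lepski's method [15]. Moment-matching priors go back to [6, 17].

## 3 THE SPARSE LINEAR REGRESSION MODEL

We observe $X\in\mathbb R^{N\times d}$ and

$$y=X\beta^*+\epsilon,\qquad \|\beta^*\|_0\le s,\qquad \mu I\preceq\Sigma\preceq I. \tag{3.1}$$

The rows of $X$ are independent $\mathcal N(0,\Sigma)$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The numbers $s,\sigma,\mu$ are known, while $\beta^*$ and $\Sigma$ are not.

The *minimax $\ell_q$ error* $\mathcal R_q$ is the infimum of all $r$ for which some possibly randomized estimator satisfies

$$\mathbb P(\|\widehat\beta-\beta^*\|_q\le r)\ge0.9$$

for every $(\beta^*,\Sigma)$ in (3.1).

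## 4 THE PROPOSED ALGORITHM

We compute a pilot estimate $\beta^{(0)}$ from $\lceil N/\log N\rceil$ samples. In the algorithm and its analysis, $(X,y)$ denotes the remaining $n$ samples, and

$$H=X^\top X/n,\qquad K=XX^\top/n,\qquad g=X^\top(y-X\beta^{(0)})/n.$$

Let $\delta=\beta^*-\beta^{(0)}$. Entrywise, the damped Newton direction $(H-z)^{-1}g$ is close to $\Sigma(\Sigma-\zeta)^{-1}\delta$, where the effective damping $\zeta=\zeta(z)$ can be estimated from the data. The exact step corresponds to $\zeta=0$, which is out of reach when $d>n$. We therefore compute the direction at several complex dampings and extrapolate to $\zeta=0$.

Larger extrapolation weights reduce the bias and amplify the noise. The algorithm increases the weights geometrically. At each level it accepts only the corrections that exceed the noise.

**Algorithm 1: Extrapolated Newton Hard Thresholding**

**Input:** $s,\sigma,\mu$ and $\varrho\in(0,1)$. Set $\lambda=\sigma\log^2N/\sqrt N$, $L=\lceil\log^2N\rceil$ and $T=\lceil\log_4s\rceil$.

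1. Run gradient hard thresholding on the pilot samples. Apply $\mathrm{HT}(\cdot,s)$ to obtain $\beta^{(0)}$.
2. Draw $\xi\sim\mathcal N(0,I_n)$. For $k=1,\dots,L$, set $w_k=\varrho e^{2\pi ik/L}$ and
$$z_k=i\frac{1+w_k}{1-w_k},\qquad u_k=(H-z_k)^{-1}g,\qquad \widehat\zeta_k=\frac n{\xi^\top(z_k-K)^{-1}\xi}.$$
3. For $j=1,\dots,T$:
   - Among $c\in\mathbb C^L$ with $\|c\|_1\le4^j$, minimize $\max_x|1-\mathrm{Re}\sum_kc_kx/(x-\widehat\zeta_k)|$ to within $N^{-1/2}$. Here $x$ ranges over a grid of spacing $N^{-1/2}$ in $[\mu,1]$.
   - Take the Newton step $v^{(j)}=\beta^{(0)}+\mathrm{Re}\sum_kc_ku_k$.
   - Set $\beta^{(j)}=\beta^{(j-1)}+\mathcal T(v^{(j)}-\beta^{(j-1)},\,4^{j+1}\lambda)$.
4. **Return** $\widehat\beta=\mathrm{HT}(\beta^{(T)},s)$.

Neither $H$ nor $K$ is formed. With high probability $\|H\|=O(1)$, so $(H-z_k)(H-\bar z_k)$ is positive definite with bounded condition number. After rescaling, its von Neumann series reaches accuracy $N^{-2}$ in $O(\log N)$ terms, and the same holds for $K$. This truncation error is negligible below. Step 2 thus costs $O(Nd\log^3N)$ operations. Each convex program in Step 3 has $O(L)$ variables and $O(\sqrt N)$ constraints, so its cost is of lower order.

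## 5 MAIN THEORY

We first state the assumptions and define the critical exponent.

**Assumption 5.1.** The model is (3.1) with fixed $\mu\in(0,1)$, and $N^{c_0}\le s\le N^{1-c_0}$ for a fixed $c_0>0$.

**Assumption 5.2.** As $N\to\infty$, $d/N\to\phi\in(1,\infty)$.

**Definition 5.3.** Let $\mathcal D=\{\zeta\in\mathbb C:|\zeta-1|<\sqrt\phi\}\setminus[\mu,1]$. Let $\omega=\omega(\phi,\mu)$ be the harmonic measure of the outer circle in $\mathcal D$, seen from $0$. Set $q_*=2/(1-\omega)$.

Thus $\omega$ is the probability that planar Brownian motion from $0$ hits the circle before $[\mu,1]$. To compute it, put

$$x_\pm=(\sqrt\phi\pm1)^2,\qquad t_0=\frac{\mu(\phi-1+\mu)}{1-\mu}.$$

The Joukowski map $\zeta\mapsto\zeta+\phi\zeta/(\zeta-1)$ fixes $0$ and sends $\mathcal D$ conformally onto

$$\mathcal E=\mathbb C\setminus\big((-\infty,-t_0]\cup[x_-,x_+]\big).$$

The circle is sent to $[x_-,x_+]$. With $P(x)=(x+t_0)(x_--x)(x_+-x)$, the Schwarz–Christoffel formula gives

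$$\omega=\int_{-t_0}^0\frac{dx}{\sqrt{P(x)}}\Big/\int_{-t_0}^{x_-}\frac{dx}{\sqrt{P(x)}}.$$

In particular, $\omega$ lies in $(0,1)$ and is continuous in $(\phi,\mu)$.

**Theorem 5.4.** *Under Assumptions 5.1 and 5.2, for every fixed $q\in[2,\infty]$,*

$$\mathcal R_q=\sigma N^{-1/2+o(1)}\max\Big\{s^{1/q},\ \min\big(s/\sqrt N,\ s^{1/q_*}\big)\Big\}.$$

*The lower bound for $q=\infty$ holds already for estimating $\beta_1^*$ alone.*

The upper bound combines two estimators.

**Theorem 5.5.** *Under Assumptions 5.1 and 5.2, for every $\varepsilon>0$ there is $\varrho=\varrho(\varepsilon,\phi,\mu)$ such that the following holds with probability $1-o(1)$, uniformly over (3.1). Algorithm 1 uses $O\big(Nd(\log^3N+\log(1+\|\beta^*\|_2/\sigma))\big)$ arithmetic operations, and for all $q\in[2,\infty]$ simultaneously,*

$$\|\widehat\beta-\beta^*\|_q\le\sigma N^{-1/2+\varepsilon}\max\{s^{1/q},s^{1/q_*}\}.$$

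**Proposition 5.6.** *Under Assumption 5.1 and $\log d=O(\log N)$, there is an estimator that satisfies, with probability $1-o(1)$ uniformly over (3.1),*

$$\|\widehat\beta-\beta^*\|_q\le\frac{\sigma\log^3N}{\sqrt N}\Big(s^{1/q}+\frac s{\sqrt N}\Big)\quad\text{for all }q\in[2,\infty].$$

**Remark 5.7.** Proposition 5.6 is a simple variant of the debiasing method in [11]. For $q=\infty$ that method runs in polynomial time. For finite $q$ we do not claim that our variant is efficient. It is not needed when $q\le q_*$ or $s\ge N^{1/(1+\omega)}$, since Algorithm 1 then attains the minimax exponent up to $\varepsilon$.

## 6 IMPLICATIONS FOR SPECIFIC ESTIMATION PROBLEMS

### 6.1 Entrywise Estimation

Taking $q=\infty$ in Theorem 5.4 gives three phases.

**Corollary 6.1.** *Under Assumptions 5.1 and 5.2, the minimax errors in $\ell_\infty$ and for a single coordinate are both given by Table 1, up to a factor $\sigma N^{o(1)}$.*

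| Sparsity | Minimax error | Exponent attained by |
|---|---|---|
| $s\le N^{1/2}$ | $N^{-1/2}$ | Debiased Lasso |
| $N^{1/2}\le s\le N^{1/(1+\omega)}$ | $s/N$ | Debiased Lasso |
| $s\ge N^{1/(1+\omega)}$ | $N^{-1/2}s^{(1-\omega)/2}$ | Algorithm 1, up to $\varepsilon$ |

Table 1: The three phases of entrywise estimation.

For example, $\phi=2$ and $\mu=1/2$ give $\omega\approx0.78$ and $q_*\approx9$. At $s=N^{0.9}$, the debiased Lasso bound is about $N^{-0.1}$, while the minimax error is about $N^{-0.4}$.

### 6.2 Other Aspect Ratios

**Corollary 6.2.** *Suppose Assumption 5.1 holds, $s\le d$ and $\log d=O(\log N)$. Fix $q\in[2,\infty]$.*

1. *If $\limsup d/N\le1$, then $\mathcal R_q=\sigma N^{-1/2+o(1)}s^{1/q}$.*
2. *If $d/N\to\infty$, then $\mathcal R_q=\sigma N^{-1/2+o(1)}\max\{s^{1/q},s/\sqrt N\}$.*

*Proof.* Padding the design with independent standard Gaussian columns shows that $\mathcal R_q$ is nondecreasing in $d$. Also, $\omega\to1$ as $\phi\downarrow1$ and $\omega\to0$ as $\phi\to\infty$. Theorem 5.4 then gives the upper bound in the first case and the lower bound in the second. The remaining bounds are (7.5) below and Proposition 5.6. ∎

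## 7 PROOFS

By scaling we take $\sigma=1$. Throughout, $N$ is large, and $c,C>0$ may depend on the fixed parameters but not on $N$, $\Sigma$ or $\beta^*$. We use standard Gaussian concentration, the Marchenko–Pastur law, and the convergence of extreme Wishart eigenvalues [2].

### 7.1 The Upper Bounds

Let $U$ be the union of the supports of $\mathrm{HT}(v,s)$ and $\beta^*$. Since $\mathrm{HT}(v,s)$ is a best $s$-sparse approximation of $v_U$,

$$\|\mathrm{HT}(v,s)-\beta^*\|_q\le2\|(v-\beta^*)_U\|_q,\qquad|U|\le2s. \tag{7.1}$$

We use the following result of [10]. Given $N_0$ samples with $s\log d=o(N_0)$, gradient hard thresholding reaches $\ell_2$ error $C\sqrt{s\log d/N_0}$ in $O(\log(N_0+\|\beta^*\|_2))$ iterations, with probability $1-o(1)$. By (7.1), we may condition on the pilot and treat $\delta$ as a fixed $2s$-sparse vector with

$$\|\delta\|_2\le\sqrt s\,\lambda\le1.$$

Write $\nu=\sqrt{\log N/N}$, and let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma$. On $\mathbb C^+$ define

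$$G(z)=\tfrac1n\mathrm{tr}(z-K)^{-1},\qquad\zeta(z)=\frac1{\mathbb EG(z)},\qquad\mathcal Z(\zeta)=\zeta+\frac1n\sum_i\frac{\zeta\sigma_i}{\zeta-\sigma_i}.$$

**Lemma 7.1.** *Let $\mathcal K\subset\mathbb C^+$ be compact. The analytic function $\zeta(\cdot)$ maps $\mathcal K$ into a fixed compact subset of $\mathbb C^+$, and $|\mathcal Z(\zeta(z))-z|\le C/N$ on $\mathcal K$. For each $z_k\in\mathcal K$, with probability $1-O(1/N)$,*

$$\|u_k-\Sigma(\Sigma-\zeta(z_k))^{-1}\delta\|_\infty\le C\nu,\qquad|\widehat\zeta_k-\zeta(z_k)|\le C\nu.$$

*Proof.* We have $|G|\le C$ and $\mathrm{Im}\,G<0$. Moreover $\mathrm{Im}\,G\le-c$ on the event $\|K\|\le C$, which has probability at least $1/2$. This proves the first claim.

Let $R=(z-H)^{-1}$. Deterministically, $\|R\|\le C$ and $\|XR\|\le C\sqrt n$. Hence $X\mapsto R$ is $C/\sqrt n$-Lipschitz in Frobenius norm, and $G$ is $C/n$-Lipschitz. Gaussian integration by parts, together with $1+\frac1n\mathrm{tr}(HR)=zG$, gives

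$$z\,\mathbb ER-I=\mathbb E[HR]=\Sigma\,\mathbb E\big[zGR+\tfrac1nRHR\big].$$

Since $\mathbb E|G-\mathbb EG|\le C/n$, we obtain $(I-\Sigma/\zeta)\,z\,\mathbb ER=I+O(1/n)$ in operator norm. Therefore

$$I-z\,\mathbb ER=\Sigma(\Sigma-\zeta)^{-1}+O(1/n). \tag{7.2}$$

Taking traces and using $\frac1n\mathrm{tr}(zR-I)=zG-1$ gives $z=\mathcal Z(\zeta)+O(1/n)$.

Next, $(H-z)^{-1}g=(I-zR)\delta-RX^\top\epsilon/n$. Each entry of the first term is $C/\sqrt n$-Lipschitz in $X$, with mean given by (7.2). Given $X$, each entry of the second is centered Gaussian with variance at most $C/n$. A union bound gives the estimate for $u_k$. The estimate for $\widehat\zeta_k$ follows from Bernstein's inequality in $\xi$ and the concentration of $G$. ∎

**Lemma 7.2.** *For every $\omega'\in(0,\omega)$ there is $\varrho<1$ such that, for all $B\ge1$,*

$$\min_{\|c\|_1\le B}\ \max_{x\in[\mu,1]}\Big|1-\mathrm{Re}\sum_k\frac{c_kx}{x-\zeta(z_k)}\Big|\le CB^{-\omega'/(1-\omega')}+B/N.$$

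*Proof.* For a real signed measure $\tau$ on $[\mu,1]$ of total variation at most $1$, put

$$\Phi(\zeta)=\int\frac x{x-\zeta}\,d\tau(x),\qquad m=\max_k|\Phi(\zeta(z_k))|.$$

By the minimax theorem, the left side of the lemma equals $\sup_\tau(\Phi(0)-Bm)$. By Young's inequality, it suffices to prove

$$|\Phi(0)|\le C(m+1/N)^{\omega'}. \tag{7.3}$$

Take $R_0>\sqrt\phi$ and a small $\vartheta>0$. Consider the disk $|\zeta-1|<R_0$ with the closed $\vartheta$-neighborhood of $[\mu,1]$ removed. Let

$$\mathcal A=\{|\zeta-1|=R_0,\ \mathrm{Im}\,\zeta\ge\vartheta\}.$$

For $R_0$ close to $\sqrt\phi$ and $\vartheta$ small, $\mathcal A$ and its complex conjugate together have harmonic measure at least $\omega'$ from $0$. On this domain $|\Phi|\le1/\vartheta$ and $|\Phi(\bar\zeta)|=|\Phi(\zeta)|$. Since $\log|\Phi|$ is subharmonic, (7.3) follows once we show $|\Phi|\le C(m+1/N)$ on $\mathcal A$.

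We first show that every point of $\mathcal A$ is nearly an effective damping. Put $A(\zeta)=\frac1n\sum_i\sigma_i^2/|\zeta-\sigma_i|^2$. Direct calculation gives $\mathrm{Im}\,\mathcal Z(\zeta)=(1-A(\zeta))\,\mathrm{Im}\,\zeta$ and

$$\mathcal Z(\zeta)-\mathcal Z(\zeta')=(\zeta-\zeta')\Big(1-\frac1n\sum_i\frac{\sigma_i^2}{(\zeta-\sigma_i)(\zeta'-\sigma_i)}\Big). \tag{7.4}$$

For $\zeta_0\in\mathcal A$ we have $|\zeta_0-\sigma_i|\ge R_0-1+\sigma_i\ge R_0\sigma_i$, so $A(\zeta_0)\le d/(nR_0^2)\le1-c$. Hence $z=\mathcal Z(\zeta_0)$ lies in a fixed compact set $\mathcal K_0\subset\mathbb C^+$. By Lemma 7.1, $\mathcal Z(\zeta(z))=z+O(1/N)$ has positive imaginary part, so $A(\zeta(z))<1$. Cauchy–Schwarz in (7.4) now gives $|\zeta(z)-\zeta_0|\le C/N$.

Let $z(w)=i(1+w)/(1-w)$. Choose $\varrho'<\varrho<1$ with $\mathcal K_0\subset z(\{|w|\le\varrho'\})$. The function $h(w)=\Phi(\zeta(z(w)))$ is analytic and bounded by $C$ on $|w|\le(1+\varrho)/2$. For $|w|\le\varrho'$, the trapezoidal rule for Cauchy's integral gives

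$$h(w)=\frac1L\sum_k\frac{w_kh(w_k)}{w_k-w}+O(e^{-cL}).$$

Thus $|h(w)|\le C(m+1/N)$ there. Since $\Phi$ is Lipschitz near $\mathcal A$, the same bound holds for $\Phi$ on $\mathcal A$. ∎

**Proof of Theorem 5.5.** The running time follows from Section 4 and the pilot bound. Choose $\omega'\in(0,\omega)$ with $\omega-\omega'\le\varepsilon$, and put $q'=2/(1-\omega')$ and $B_j=4^j$. Work on the event of Lemma 7.1 for all $k$.

Replacing $\widehat\zeta_k$ by $\zeta(z_k)$, or the grid by $[\mu,1]$, changes the objective in Step 3 by at most $CB_j\nu$. For the weights chosen at level $j$, the function $e_j(x)=1-\mathrm{Re}\sum_kc_kx/(x-\zeta(z_k))$ therefore satisfies

$$\max_{[\mu,1]}|e_j|\le CB_j^{-\omega'/(1-\omega')}+CB_j\nu.$$

By Lemma 7.1, $v^{(j)}-\beta^*$ is within $CB_j\nu$ of $-e_j(\Sigma)\delta$ in $\ell_\infty$. Since $\nu=o(\lambda)$, we can write

$$v^{(j)}-\beta^*=b^{(j)}+r^{(j)},\qquad\|b^{(j)}\|_2\le C\sqrt s\,\lambda B_j^{-\omega'/(1-\omega')},\qquad\|r^{(j)}\|_\infty\le B_j\lambda.$$

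Call coordinate $i$ *bad at level $j$* if $|b_i^{(j)}|>B_j\lambda$. There are at most $CsB_j^{-q'}$ such coordinates.

Suppose $i$ is not bad at any level $j'\ge j$. Then $|v_i^{(j')}-\beta_i^*|\le2B_{j'}\lambda$ for all these levels. After level $j$, its error is at most $6B_j\lambda$, whether or not it was updated. It is never updated again, because $6B_j+2B_{j'}<4B_{j'}$ for $j'>j$. Summing over levels gives

$$\#\{i:|\beta_i^{(T)}-\beta_i^*|>6B_j\lambda\}\le CsB_j^{-q'},\qquad1\le j\le T.$$

The right side is below $1$ at $j=T$. Hence, for $k\le2s$, the $k$-th largest error is at most $C\lambda(2s/k)^{1/q'}$. By (7.1),

$$\|\widehat\beta-\beta^*\|_q\le C\lambda\log N\,\max\{s^{1/q},s^{1/q'}\}.$$

Finally, $s^{1/q'}\le N^{\varepsilon/2}s^{1/q_*}$. ∎

**Proof of Proposition 5.6.** Consider the closed convex set of matrices $M$ satisfying

$$\max_i(MHM^\top)_{ii}\le2/\mu,\qquad\max_{|S|,|S'|\le2s}\|(I-MH)_{S,S'}\|\le C\sqrt s\,\nu.$$

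For unit vectors $u,v$, the quantity $u^\top(I-\Sigma^{-1}H)v$ is an average of centered sub-exponential variables. Bernstein's inequality and a net of sparse vectors show that the set contains $\Sigma^{-1}$ with probability $1-o(1)$.

Let $M$ be its element of least Frobenius norm, or $0$ if it is empty. Then $M$ depends only on $X$, and

$$\beta^{(0)}+Mg-\beta^*=-(I-MH)\delta+MX^\top\epsilon/n.$$

On any $2s$ coordinates, the first term has $\ell_2$ norm at most $Cs\nu\lambda$. The second has $\ell_\infty$ norm at most $C\nu$ with probability $1-o(1)$. Return $\mathrm{HT}(\beta^{(0)}+Mg,s)$ and apply (7.1). ∎

### 7.2 The Lower Bound

The first term is classical. Take $\Sigma=I$, and give the first $s$ coordinates independent uniform signs and magnitude $1/(4\sqrt N)$. Neighboring sign patterns have Kullback–Leibler divergence $1/8$, and hence TV at most $1/4$. Any estimator therefore misses an expected fraction at least $3/8$ of the signs. It misses at least a quarter of them with probability at least $1/6$, so

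$$\mathcal R_q\ge(s/4)^{1/q}/(4\sqrt N). \tag{7.5}$$

It remains to bound the error in $\beta_1^*$. We construct priors whose covariances have spectrum in $[\mu-o(1),1+o(1)]$, and remove this slack at the end. Fix a small $\varepsilon>0$ with $\varepsilon<c_0(1-\omega)/2$. Symbols introduced from here on are local to this subsection.

We first approximate $1/x$ on the Marchenko–Pastur support, using poles in $(-\infty,-t_0]$.

**Lemma 7.3.** *There is a fixed compact interval $\mathcal I\subset(0,\infty)$, containing $[x_-,x_+]$ in its interior, with the following property. There is a function $f(x)=\sum_{l=1}^Lc_l/(x+t_l)$ with $L\le C\log N$, real $c_l$ and $t_l\ge t_0$, such that*

$$\max_l|c_l|\le N^\varepsilon s^{\omega/2},\qquad\max_{\mathcal I}|1-xf(x)|\le N^\varepsilon s^{-(1-\omega)/2},\qquad|f(0)|\le C\log N.$$

*In particular, $|f|\le C$ on $\mathcal I$.*

*Proof.* Let $u$ be the harmonic measure of $[x_-,x_+]$ in $\mathcal E$, so $u(0)=\omega$. The domain $\mathcal E$ is doubly connected. It has a conformal map $\Psi$ onto an annulus with $\Psi(0)=1$ and $\log|\Psi|=m_0(\omega-u)$ for some $m_0>0$. Put $k=\lceil\log s/(2m_0)\rceil$, so that $|\Psi^k|\asymp s^{(\omega-u)/2}$.

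The function $h(x)=(1-\Psi(x)^k)/x$ is analytic on $\mathcal E$, and $|h(x)|\le Cs^{\omega/2}/|x|$. Let $\mathcal C$ and $\mathcal C'$ be the level curves $u=1-\varepsilon/2$ and $u=1-\varepsilon$. Both surround $[x_-,x_+]$ and leave $0$ outside. Outside $\mathcal C$, Cauchy's formula gives $h=h_1+h_2$ with

$$h_1(x)=\int_{t_0}^\infty\frac{j(t)\,dt}{t(x+t)},\qquad h_2(x)=\frac1{2\pi i}\oint_{\mathcal C}\frac{h(w)\,dw}{x-w}.$$

Here $j$ comes from the jump across the half-line, and $|j|\le Cs^{\omega/2}$.

The term $1/w$ in $h(w)$ contributes nothing to $h_2$. Hence $|h_2|\le Cs^{-(1-\omega-\varepsilon)/2}$ on $\mathcal C'\cup\{0\}$. The function $1-xh_1=\Psi^k+xh_2$ obeys the same bound on $\mathcal C'$. By the maximum principle, $1-xh_1$ obeys it on a fixed interval $\mathcal I$ inside $\mathcal C'$. Also, $h_1(0)=-k\Psi'(0)-h_2(0)=O(\log N)$.

Finally, write $h_1(x)=\int_0^{1/t_0}j(1/\tau)(1+x\tau)^{-1}d\tau$. For $x\in\mathcal I\cup\{0\}$, the kernel is analytic and bounded on a fixed neighborhood of $[0,1/t_0]$. Interpolate it at $L=\lceil C\log N\rceil$ Chebyshev nodes $\tau_l\in[c/L^2,1/t_0]$. The interpolation error is at most $N^{-2}$, and the Lagrange polynomials are $O(\log L)$. Integrating, taking real parts and setting $t_l=1/\tau_l$ gives $f$. ∎

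Next we choose the covariance of the last $p=d-1$ columns. Let $r=\lceil N^{1-\varepsilon}\rceil$. Draw $\Gamma=(\Gamma_1,\dots,\Gamma_L)$, with $\Gamma_l\in\mathbb R^{p\times r}$, from the density proportional to

$$\det(I+\Gamma\Gamma^\top)^{-N/2}\exp\Big(-\frac N2\sum_lt_l\|\Gamma_l\|_F^2\Big).$$

Given $\Gamma$, let $Z\in\mathbb R^{N\times p}$ have independent rows $\mathcal N(0,(I+\Gamma\Gamma^\top)^{-1})$. Put

$$H=Z^\top Z/N,\qquad K=ZZ^\top/N,\qquad S_l=(Z^\top Z+Nt_l)^{-1}.$$

The law of $Z$ is invariant under right multiplication by orthogonal matrices.

**Lemma 7.4.**

(a) *Given $Z$, the columns of $\Gamma$ are independent, and those of $\Gamma_l$ are $\mathcal N(0,S_l)$.*

(b) *With probability $1-o(1)$, the spectrum of $K$ lies in $\mathcal I$ and $1+\|\Gamma\|^2\le1/\mu+o(1)$.*

(c) *For a fixed unit vector $e$, the number $v_l=\mathbb E\,e^\top S_le$ does not depend on $e$. It satisfies $v_l\le C/N$ and $\mathbb E|e^\top S_le/v_l-1|\le C/\sqrt N$.*

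*Proof.* The determinants cancel in the joint density of $(Z,\Gamma)$, which is proportional to

$$\exp\Big(-\tfrac12\|Z\|_F^2-\tfrac12\|Z\Gamma\|_F^2-\tfrac N2\sum_lt_l\|\Gamma_l\|_F^2\Big).$$

This proves (a).

For (b), write $Z=W(I+\Gamma\Gamma^\top)^{-1/2}$ with $W$ standard Gaussian and independent of $\Gamma$. Let $\Pi$ project onto the orthogonal complement of the range of $\Gamma$. Then

$$W\Pi W^\top\preceq ZZ^\top\preceq WW^\top,\qquad\operatorname{rank}\Pi=p-o(N).$$

So the extreme eigenvalues of $K$ converge to $x_\pm$, and its spectral distribution has the Marchenko–Pastur limit. In particular, in probability,

$$\mathrm{tr}\,S_l\le\tfrac1N\mathrm{tr}(H+t_0)^{-1}\to m,\qquad\text{where}\quad t_0m+\frac m{1+m}=\phi.$$

By the definition of $t_0$, the positive solution is $m=1/\mu-1$.

Given $Z$ and a unit vector $w$, the vector $\Gamma w$ is Gaussian. Its covariance has trace at most $m+o(1)$ and norm at most $C/N$. For fixed $\vartheta>0$, its length exceeds $\sqrt m+\vartheta$ with probability at most $e^{-c\vartheta^2N}$. A $\vartheta$-net of the sphere in $\mathbb R^{rL}$ has size $e^{o(N)}$, which proves (b).

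For (c), the marginal density of $Z$ is proportional to $e^{-Q(Z)}$, where

$$Q(Z)=\tfrac12\|Z\|_F^2+\tfrac r2\sum_l\log\det(Z^\top Z+Nt_l).$$

In direction $D$, the second derivative of the $l$-th log-determinant is at least

$$-\|S_l^{1/2}(Z^\top D+D^\top Z)S_l^{1/2}\|_F^2\ge-4\|D\|_F^2/(Nt_0).$$

Since $rL=o(N)$, we have $\nabla^2Q\succeq I/2$. The Brascamp–Lieb inequality [4] then gives $\mathrm{Var}\,h(Z)\le2\,\mathbb E\|\nabla h\|_F^2$ for smooth $h$. The function $e^\top S_le$ has gradient norm at most $2\|ZS_l\|\|S_l\|\le(Nt_l)^{-3/2}$. Its mean is at most $1/(Nt_l)$, and at least $1/(N(t_l+1))$ by Jensen's inequality. This proves (c). ∎

The next lemma is the key step. Without looking at $Z$, we can produce a vector distributed as if it had been computed from $Z$.

**Lemma 7.5.** *Let $\eta\in\mathbb R^p$ be independent of $(\Gamma,Z)$, and suppose $\|\eta\|_2\max_l|c_l|\le N^{-2\varepsilon}$ with probability $1-o(1)$. There is a vector $\gamma$, depending only on $(\Gamma,\eta)$ and fresh randomness, such that $\|\gamma\|_2\le LN^{-\varepsilon}\|\Gamma\|$ and*

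$$\mathrm{TV}\big((Z,\eta,\gamma),\ (Z,\eta,f(H)\eta+\gamma^0)\big)=o(1).$$

*Here $\gamma^0\sim\mathcal N(0,N^{-2\varepsilon}\sum_lS_l)$ given $(Z,\eta)$.*

*Proof.* We take $\gamma=N^{-\varepsilon}\sum_l\Gamma_lu_l$ with unit vectors $u_l\in\mathbb R^r$. If $\eta$ is zero or violates the bound, use fixed $u_l$. Otherwise, condition on $\eta$ and put

$$\alpha_l=N^{1+\varepsilon}c_l,\qquad b_l^2=v_l\|\eta\|_2^2,\qquad V_l=\eta^\top S_l\eta.$$

Then $|\alpha_l|b_l\le CN^{1/2-\varepsilon}=o(\sqrt r)$.

Draw independent $\chi_l\sim\mathcal N(\alpha_lb_l^2,b_l^2)$. Choose $u_l$ as a measurable function of $(\Gamma_l^\top\eta,\chi_l)$ so that $\eta^\top\Gamma_lu_l=\chi_l$ whenever $|\chi_l|\le\|\Gamma_l^\top\eta\|_2$. Given $Z$, we have $\Gamma_l^\top\eta\sim\mathcal N(0,V_lI_r)$. By Lemma 7.4(c), all $L$ equations hold with probability $1-o(1)$.

Given $Z$, the matrix $\Gamma_l^\perp=\Gamma_l-S_l\eta\eta^\top\Gamma_l/V_l$ is independent of $(\Gamma_l^\top\eta,\chi_l)$. Its columns are independent $\mathcal N(0,S_l-S_l\eta\eta^\top S_l/V_l)$. Hence $\Gamma_l^\perp u_l$ has this same law and is independent of $\chi_l$. When the equation holds,

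$$\Gamma_lu_l=\chi_lS_l\eta/V_l+\Gamma_l^\perp u_l.$$

If $\chi_l$ had law $\mathcal N(\alpha_lV_l,V_l)$, the right side would be exactly $\mathcal N(\alpha_lS_l\eta,S_l)$. The two laws of $\chi_l$ differ in TV by at most

$$C(1+|\alpha_l|b_l)\,|V_l/b_l^2-1|,$$

whose expectation is $O(N^{-\varepsilon})$. The blocks are independent given $Z$, so the total error is $O(LN^{-\varepsilon})=o(1)$. Finally, $N^{-\varepsilon}\sum_l\alpha_lS_l=f(H)$. ∎

**Lemma 7.6.** *Let $U,U'$ be random vectors in $\mathbb R$ or $\mathbb R^2$ with equal cumulants up to order $J$ and absolute moments of order $J+1$ at most $C$. If $W$ is an independent standard Gaussian vector, then $\mathrm{TV}(aU+W,aU'+W)\le C_Ja^{J+1}$.*

*Proof.* Expand the shifted Gaussian density to order $J$. The terms have equal expectations under $U$ and $U'$. The derivatives of order $J+1$ are integrable, so the expected remainders have $L^1$ norm $O(a^{J+1})$. ∎

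**Proof of Theorem 5.4.** The upper bound follows from Theorem 5.5 and Proposition 5.6. In view of (7.5), it remains to construct two indistinguishable priors, indexed by a sign $\pm$.

*Step 1: The priors.* Let $J=\lceil2/\varepsilon\rceil$. Choose a polynomial $\psi$ with $|\psi|\le1$ on $[-1,1]$ and, for some $\kappa\in(0,1]$,

$$\frac12\int_{-1}^1x^k\psi(x)\,dx=\kappa\,\mathbb 1\{k=1\},\qquad0\le k\le J.$$

It exists because these moment functionals are linearly independent. Set

$$\rho=\frac s{4p},\qquad a=N^{-1/2-\varepsilon},\qquad a'=N^{-3\varepsilon}\min\{N^{-1/2},s^{-(1+\omega)/2}\},$$

and

$$\Delta=N\rho\kappa^2aa'\asymp N^{-1/2-4\varepsilon}\min\{s/\sqrt N,\ s^{(1-\omega)/2}\}. \tag{7.6}$$

Write $\mathrm{CP}(h)$ for the law of a sum of $\mathrm{Poisson}(\rho)$ independent jumps with density $h$. Its cumulants are $\rho$ times the moments of $h$. Independently over $i\le p$, and independently of $\Gamma$, draw

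$$(\eta_i/a',\ b_i/a)\sim\mathrm{CP}\big(\tfrac14(1\mp\psi(x)\psi(x'))\big),$$

with jumps in $[-1,1]^2$. Then $\mathrm{Cov}(\eta_i,b_i)=\mp\Delta/N$. No other cumulant of order at most $J$ depends on the sign.

By Chebyshev's inequality, $\|\eta\|_2\le\sqrt s\,a'$ with probability $1-o(1)$. So Lemma 7.5 applies and provides $\gamma$. Given all these variables, draw independently

$$b_i'/a\sim\mathrm{CP}\big(\tfrac12(1+m_i\psi(x))\big),$$

where $m_i$ is $\mp N\kappa a'\gamma_i$ clipped to $[-1,1]$. If $\|\gamma\|_\infty\le N^{-1/2}$, no clipping occurs and $b'$ has conditional mean $\mp\Delta\gamma$.

The instance is

$$X=(x_1,Z),\qquad x_1=Z\gamma+v,\qquad\beta^*=(\pm\Delta,\ b+b'),$$

where $v\sim\mathcal N(0,I_N)$ is independent. The parameters were drawn without reference to $Z$. Given them, the rows of $X$ are i.i.d. Gaussian.

Since $\|\gamma\|_2=o(1)$, Lemma 7.4(b) places the spectrum of their covariance in $[\mu-o(1),1+o(1)]$ with probability $1-o(1)$. The total number of jumps is $\mathrm{Poisson}(s/2)$, so $\|\beta^*\|_0\le s$ with probability $1-o(1)$.

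*Step 2: Removing the covariance.* By Lemma 7.5, we may replace $\gamma$ by $f(H)\eta+\gamma^0$ at a cost $o(1)$ in TV. We also reveal $\gamma^0$. The pair $(Z,\gamma^0)$ has the same law under both signs and is independent of $(\eta,b)$. The remaining observations are

$$x'=x_1-Z\gamma^0=f(K)Z\eta+v,\qquad y=Zb+Z(b'\pm\Delta\gamma)\pm\Delta v+\epsilon.$$

We claim that $\|\gamma\|_\infty\le N^{-1/2}$ with probability $1-o(1)$. With that probability, $\|f(H)\|\le C\log N$ and $\|\eta\|_\infty\le a'\log N$. By rotation invariance, the component of $f(H)\eta$ orthogonal to $\eta$ has a uniformly random direction. Hence, with probability $1-o(1)$,

$$\|f(H)\eta\|_\infty\le C\sqrt{\log p}\,\|f(H)\|\,\|\eta\|_\infty=o(N^{-1/2}).$$

The entries of $\gamma^0$ have conditional variance at most $CLN^{-1-2\varepsilon}$, and the claim follows.

*Step 3: Splitting the noise.* Condition on $(Z,\gamma^0)$ with the spectrum of $K$ in $\mathcal I$. Let $\xi^1,\xi^2,\xi^3\in\mathbb R^p$ be jointly Gaussian and centered, with entries of variance $c_1/N$. Take them independent of everything so far. Their only nonzero cross-covariances are $\mathrm{Cov}(\xi_i^1,\xi_i^2)=\pm\Delta/N$.

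For a small constant $c_1$, we can write, in law,

$$(v,\ \pm\Delta v+\epsilon)=\big(f(K)Z\xi^1,\ Z(\xi^2+\xi^3)\big)+\xi^4.$$

Here $\xi^4$ is an independent centered Gaussian vector with covariance

$$\begin{pmatrix}I-c_1Kf(K)^2&\pm\Delta(I-Kf(K))\\ \pm\Delta(I-Kf(K))&(1+\Delta^2)I-2c_1K\end{pmatrix}.$$

The diagonal blocks are at least $I/2$ and do not depend on the sign. By Lemma 7.3 and (7.6), the off-diagonal blocks have Frobenius norm at most

$$\Delta\sqrt N\cdot N^\varepsilon s^{-(1-\omega)/2}\le CN^{-3\varepsilon}.$$

The matrix is therefore positive definite. By Pinsker's inequality, the two laws of $\xi^4$ differ by $o(1)$ in TV.

*Step 4: Matching cumulants.* Under both signs, $(x',y)$ is the same function of

$$(\eta+\xi^1,\ b+\xi^2),\qquad b'\pm\Delta\gamma+\xi^3,\qquad\xi^4.$$

First condition also on $\eta,b,\xi^1,\xi^2,\xi^4$, with $\|\gamma\|_\infty\le N^{-1/2}$. Let $b^0$ have independent entries with $b^0_i/a\sim\mathrm{CP}(1/2)$. Up to order $J$, each $b_i'\pm\Delta\gamma_i$ has the same cumulants as $b_i^0$. Since $a\sqrt N=N^{-\varepsilon}$, Lemma 7.6 lets us replace the middle vector by $b^0+\xi^3$ at a cost $O(pN^{-\varepsilon(J+1)})=o(1)$.

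The three pieces are now independent given $(Z,\gamma^0)$, and the law of the middle one does not depend on the sign.

For the first piece, write $(\xi_i^1,\xi_i^2)$ as $aW_i'$ plus an independent $\mathcal N(0,(c_1/N-a^2)I_2)$ vector. Here $W_i'$ is Gaussian with unit variances and covariance $\pm\Delta/(Na^2)\in[-1,1]$. In $(\eta_i,b_i)/a+W_i'$ the two cross-covariances cancel. Hence none of its cumulants up to order $J$ depends on the sign, and its moments of order $J+1$ are bounded. By Lemma 7.6, the two laws of the first piece also differ by $o(1)$.

Thus the laws of $(X,y)$ under the two priors differ by $o(1)$ in TV.

*Step 5: Conclusion.* Run the construction with any fixed $\mu'\in(\mu,1)$ in place of $\mu$. Multiply $X$ by a constant $c_2>0$ with $\mu/\mu'<c_2^2<1$, and divide $\beta^*$ by $c_2$. Both priors now lie in (3.1) with probability $1-o(1)$.

An estimator with $|\widehat\beta_1-\beta_1^*|<\Delta$ with probability $0.9$ would identify the sign with probability $0.9-o(1)$, contradicting Step 4. Letting $\varepsilon\downarrow0$ and $\mu'\downarrow\mu$ in (7.6) completes the proof. ∎

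## 8 CONCLUSIONS

We determined the minimax $\ell_q$ exponent, for all $q\ge2$, in sparse regression with an unknown well-conditioned Gaussian design, proportional dimension and polynomial sparsity. Although the Hessian is singular, extrapolated Newton steps with hard thresholding recover the known-covariance exponent up to a critical norm $\ell_{q_*}$, in nearly linear time. Beyond that norm, no estimator does so at all sparsity levels. Logarithmic factors, generalized linear models, and an efficient version of Proposition 5.6 for finite $q$ are not addressed here.
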